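# A Characterization of Efficient Operator Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kovachki, Lanthaler and Mhaskar proved that an operator can be learned from algebraically many samples if Fourier neural operators (FNO) approximate it at an algebraic rate. They asked which operators have this property. We answer this question for Hölder continuous operators between smoothness classes. Such an operator has an algebraic FNO rate if and only if it is computed to accuracy $\epsilon$ by Boolean circuits of size $\mathrm{poly}(1/\epsilon)$ with *counting gates*. Two other families of architectures are characterized in the same way: encoder–decoder networks correspond to polynomial time, and integral kernel networks to polynomial space. As an unconditional consequence, FNOs learn at an algebraic rate the solution operator of every PDE that satisfies an a priori smoothness bound and a Hölder stability estimate. No efficient solver needs to exist. The same statement holds for encoder–decoder networks if and only if $\mathrm{NP}\subset\mathrm{P/poly}$.

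## 1 Introduction

Operator learning builds surrogates for maps between function spaces from input/output pairs. The maps usually come from partial differential equations (PDEs) or inverse problems. The surrogates are architectures such as DeepONet [20], PCA-Net [5], the Fourier neural operator [18] and integral kernel networks [14]. A basic task for the theory is to say which operators these methods can learn efficiently.

Finite smoothness is not the answer. Lipschitz and Fréchet differentiable operators can require exponentially many parameters [17] and exponentially many samples [1, 12]. Kovachki, Lanthaler and Mhaskar [12] therefore introduced the space $\mathsf A^\gamma$ of operators that FNOs of size $m$ approximate with error $O(m^{-\gamma})$. They proved that empirical risk minimization learns its members at an algebraic rate. Related spaces for other architectures are studied in [10].

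These results shift the problem to deciding membership in $\mathsf A^\gamma$. A characterization, even a partial one for PDE solution operators, is left open in [12, Remark 3.2]. The survey [6] likewise asks for practically relevant classes with algebraic sample complexity.

Algebraic rates have been established one family at a time. Examples are Darcy flow and the Navier–Stokes equations [13], dissipative and parabolic equations [7, 23], Dirichlet-to-Neumann maps [15] and holomorphic operators; see the review [22]. The proofs typically emulate a convergent solver or expansion. We are not aware of an earlier condition that is both necessary and sufficient. The contributions of this paper are as follows.

**Characterization.** We identify the operators with algebraic rates for three families of architectures. Encoder–decoder networks, FNOs and integral kernel networks correspond to the non-uniform versions of $\mathrm P$, $\mathrm P^{\#\mathrm P}$ and $\mathrm{PSPACE}$. We also prove a converse to the learning theorem of [12]: an operator with no algebraic uniform rate has no algebraic mean-square rate under some input distribution.

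**Upper bounds.** For FNOs, it is enough that a solution can be *checked* efficiently. This gives algebraic parameter and sample bounds for stable minimization problems, inverse problems and PDEs. The type of the equation is irrelevant, its nonlinearity need only be Hölder continuous, and any positive stability exponent suffices.

**Separations.** Two of the three families have the same approximation space exactly when the corresponding complexity classes coincide. In particular, unless the polynomial hierarchy collapses, some operators in $\mathsf A^\gamma$ have no algebraic rate for any FNO evaluated on a grid of polynomial size.

Several ideas come from earlier work. The link between integration and counting is due to Friedman [9], and our use of finite names for functions follows computable analysis [11]. The correspondence between finite-dimensional networks and ordinary circuits is known [21, 25], and the encoder–decoder case is essentially its operator version. We also use spatial averaging as the only nonlocal operation [16], digit extraction [4], shifted quantization grids [19], and the minimax view of boosting [8]. The new results are the characterizations for FNOs and kernel networks, and their consequences.

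### 1.1 Outline

Section 2 states the characterization and sketches its proof. Section 3 derives the bounds for implicitly defined operators, and Section 4 concludes. Appendix A collects facts about circuits and ReLU networks. Appendices B and C prove the two directions of the characterization, and Appendix D proves the separations.

## 2 Characterization of approximation spaces

**Setting.** Let $D=\mathbb T^d$, identified with $[0,1)^d$. Functions may have any fixed finite number of components. Let $e_1,e_2,\dots$ be the real trigonometric orthonormal basis of $L^2(D)$, ordered by the size $|k_j|_\infty$ of the frequency. We use the equivalent Sobolev norms with integer weights,
$$\|u\|_{H^s}^2=\sum_j\lceil(1+|k_j|^2)^s\rceil\,\langle u,e_j\rangle^2 .$$
An unmarked norm is the $L^2$-norm, and $\mathrm{poly}(n)$ denotes a bound $Cn^C$. We study operators $\mathcal G:\mathcal K\to L^2(D)$ on a compact set $\mathcal K\subset L^2(D)$. Functionals are regarded as operators with constant output functions.

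### 2.1 Three notions of approximation spaces

Let $\sigma(t)=\max(t,0)$. A ReLU network has *size* at most $m$ if its width and depth are at most $m$ and its parameters are bounded by $e^m$.

**Fourier neural operators.** As in [12], $\Sigma^{\rm FNO}_m$ consists of the maps $Q\circ\mathcal L_L\circ\dots\circ\mathcal L_1\circ P$, where $P,Q$ are pointwise linear and
$$\mathcal L_l(v)(x)=\sigma\big(W_lv(x)+(K_lv)(x)+b_l(x)\big).\tag{2.1}$$
Here $K_l$ is a Fourier multiplier and $b_l$ a trigonometric polynomial, both with frequencies $|k|_\infty<\kappa$. The depth $L$, the number of channels and $\kappa^d$ are at most $m$. All parameters are bounded by $e^m$.

**Integral kernel networks.** The class $\Sigma^{\rm ker}_m$ is defined in the same way, except that
$$(K_lv)(x)=\int_Dg_l(x,x')v(x')\,dx',$$
and $g_l$ and $b_l$ are ReLU networks of size at most $m$.

**Encoder–decoder networks.** The class $\Sigma^{\rm enc}_m$ consists of the maps
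$$\Psi(u)=\sum_{i=1}^m\psi_i\big(\lambda_1(u),\dots,\lambda_m(u)\big)\,\tau_i .$$
Here $\psi$ is a ReLU network of size at most $m$, and $\|\tau_i\|\le e^m$. The $\lambda_i$ are linear functionals on $\operatorname{span}\mathcal K+C(D)$, continuous on $\mathcal K$, with norm at most $e^m$ on $C(D)$. Up to a polynomial change of $m$, this class contains DeepONet and PCA-Net. It also contains both preceding architectures when they are evaluated on a grid of $\mathrm{poly}(m)$ points.

For $*\in\{\mathrm{enc},\mathrm{FNO},\mathrm{ker}\}$, let $\mathsf A_*$ be the set of continuous $\mathcal G$ for which there are $C,\gamma>0$ with
$$\inf_{\Psi\in\Sigma_m^*}\ \sup_{u\in\mathcal K}\|\mathcal G(u)-\Psi(u)\|\le Cm^{-\gamma}\qquad(m\in\mathbb N).$$
In the notation of [12], $\mathsf A_{\rm FNO}=\bigcup_{\gamma>0}\mathsf A^\gamma$.

### 2.2 Three notions of circuits

An *ordinary circuit* is a Boolean circuit of AND and NOT gates. Its size is its number of nodes and wires. Given an ordinary circuit $\Phi(y,z)$ with $z\in\{0,1\}^q$, we define two further gates with input $y$. Each is charged the size of $\Phi$.

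- A *counting gate* returns $1$ if $\Phi(y,z)=1$ for more than half of all $z$, and $0$ otherwise.
- A *quantifier gate* returns the truth value of $\mathsf Q_1z_1\cdots\mathsf Q_qz_q\,\Phi(y,z)$, for fixed $\mathsf Q_i\in\{\exists,\forall\}$.

*Counting circuits* and *quantifier circuits* may use the respective gates in addition to ordinary ones.

Let $\mathbb F_n=2^{-n}\mathbb Z\cap[-2^n,2^n)$. We encode $a\in\mathbb F_n$ by the $2n+1$ binary digits of $2^n(a+2^n)$. An *$n$-name* of $u$ is a vector $a\in\mathbb F_n^n$ with
$$|a_j-\langle u,e_j\rangle|\le2^{-n},\qquad j=1,\dots,n.$$

We say that $\mathcal G$ *has small circuits* of a given kind if there are $C,\beta>0$ with the following property. For every power of two $n\ge C$, some circuit $\Gamma_n:\mathbb F_n^n\to\mathbb F_n^n$ of that kind, of size at most $n^C$, satisfies
$$\Big\|\mathcal G(u)-\sum_{j\le n}\Gamma_n(a)_j\,e_j\Big\|\le Cn^{-\beta}\tag{2.2}$$
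for every $u\in\mathcal K$ and every $n$-name $a$ of $u$. A map of two arguments receives a name of each. The circuits may depend arbitrarily on $n$, so they can store tables of polynomial size.

### 2.3 Main result

We call $\mathcal K$ a *smoothness ball* if it is closed, convex and translation invariant, is bounded in $H^s$ for some $s>0$, and contains a ball about $0$ of some $H^S$. Sobolev and Hölder balls are examples.

Let $\mathsf H$ be the set of operators that are Hölder continuous from $\mathcal K\subset L^2$ to $L^2$, with any positive exponent, and whose range is bounded in $H^t$ for some $t>0$. It contains the $C^r$ functionals on $L^2$, for which the curse of data complexity holds [12].

| Architecture | Space | Circuits | Complexity class |
|---|---|---|---|
| encoder–decoder | $\mathsf A_{\rm enc}$ | ordinary | $\mathrm{P/poly}$ |
| Fourier neural operator | $\mathsf A_{\rm FNO}$ | counting | $\mathrm P^{\#\mathrm P}/\mathrm{poly}$ |
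| integral kernel | $\mathsf A_{\rm ker}$ | quantifier | $\mathrm{PSPACE/poly}$ |

**Theorem 2.1.** *Fix a row of the table, and consider the following statements.*

1. *$\mathcal G$ has small circuits of the corresponding kind.*
2. *$\mathcal G\in\mathsf A_*$.*
3. *For every probability measure $\mu$ on $\mathcal K$ there are $C,\gamma>0$ such that $\inf_{\Psi\in\Sigma^*_m}\|\mathcal G-\Psi\|_{L^2_\mu}\le Cm^{-\gamma}$ for all $m$.*

*Then $(1)\Rightarrow(2)\Rightarrow(3)$ for every compact $\mathcal K$. If $\mathcal K$ is a smoothness ball and $\mathcal G\in\mathsf H$, the three statements are equivalent.*

*In $(1)\Rightarrow(2)$, the rate and constant depend only on the constants in (2.2), the dimensions, and $L^2$-bounds for $\mathcal K$ and $\mathcal G(\mathcal K)$.*

To pass to data complexity we use [12, Theorem 3.3 and its proof]. Given $\gamma$, $\mathcal K$ and $\mu$, there are $C,\lambda>0$ such that the following holds for each $N$. There are inputs $u_1,\dots,u_N$ and a size $m\le CN$ for which empirical risk minimization (ERM) over
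$$\{\Psi\in\Sigma^{\rm FNO}_m:\ \sup\nolimits_{\mathcal K}\|\Psi\|\le2\}$$
has $L^2_\mu$-error at most $CN^{-\lambda}$ on the whole unit ball of $\mathsf A^\gamma$. Any bounded subset of $\mathsf A^\gamma$ is brought into this ball by rescaling. Combining this with Theorem 2.1 gives a dichotomy.

**Corollary 2.2.** *Let $\mathcal K$ be a smoothness ball and $\mathcal G\in\mathsf H$. If $\mathcal G$ has small counting circuits, then ERM over FNOs of polynomial size learns it at an algebraic rate under every $\mu$. Otherwise there is a $\mu$ under which no method returning FNOs of size $\mathrm{poly}(N)$ converges at an algebraic rate in $N$.*

The characterization also determines how the architectures compare. Recall that $\mathrm{PP}$ is the class of languages decided by a majority of the paths of a polynomial-time nondeterministic machine.

**Theorem 2.3.** *Let $\mathcal K$ be a smoothness ball. Then*
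$$\mathsf A_{\rm enc}\cap\mathsf H\ \subset\ \mathsf A_{\rm FNO}\cap\mathsf H\ \subset\ \mathsf A_{\rm ker}\cap\mathsf H .$$
*The first inclusion is an equality if and only if $\mathrm{PP}\subset\mathrm{P/poly}$. The second is an equality if and only if $\mathrm{PSPACE}\subset\mathrm P^{\#\mathrm P}/\mathrm{poly}$. If either inclusion is strict, then for every $r\in\mathbb N$ this is witnessed by a functional in the unit ball of $C^r(L^2(D))$.*

The first equality would collapse the polynomial hierarchy, by the Karp–Lipton theorem [3].

**Remark 2.4.** The FNOs constructed below use only the zeroth Fourier multiplier. Large weights are not essential either, since multiplication by $2^p$ is a composition of $p$ doublings.

Theorem 2.1 also holds for GELU. More generally, it holds for any Lipschitz activation $\tilde\sigma$ such that $\tilde\sigma-\sigma$ is bounded and $\tilde\sigma$ can be evaluated on $[-2^p,2^p]$ to accuracy $2^{-p}$ in time $\mathrm{poly}(p)$. Appendix C applies unchanged, and in Appendix B one replaces $\sigma(t)$ by $2^{-p}\tilde\sigma(2^pt)$ with $p=\mathrm{poly}(n)$.

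### 2.4 Overview of the proof of Theorem 2.1

A pointwise network of depth $O(q)$ can read the first $q$ binary digits of the coordinate $x_1$. The domain then splits into $2^q$ slabs, and the same network tests a different string $z$ on each slab. One spatial average counts the successful tests. A general kernel can also move values between slabs, which allows quantifiers to be eliminated one after another.

Conversely, the points of $D$ interact in an FNO only through polynomially many Fourier coefficients. Each is an exponentially long Riemann sum of efficiently computable terms, and hence a counting problem. With general kernels these sums are nested, and they can be evaluated in polynomial space. A minimax argument turns mean-square accuracy under every measure into uniform accuracy. Appendices B and C give the details.

## 3 Upper complexity bounds for implicitly defined operators

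We now apply Theorem 2.1 to operators that are specified by a condition on their output, with no algorithm given.

### 3.1 Minimization and inversion

Let $\mathcal V=\{v:\|v\|_{H^t}\le R\}$ be a Sobolev ball on a torus $D'$, with $t>0$ and $R\in\mathbb N$.

**Theorem 3.1.** *Let $\mathcal K$ be compact, and let $\mathcal E:\mathcal K\times\mathcal V\to\mathbb R$ and $\mathcal T:\mathcal V\to L^2(D)$ have small ordinary circuits. Then $\mathcal E_{\min}(u)=\inf_{v\in\mathcal V}\mathcal E(u,v)$ belongs to $\mathsf A_{\rm FNO}$. So does every $\mathcal G$ that satisfies, for some $C,\theta>0$,*
$$\|\mathcal T(v)-\mathcal G(u)\|\le C\big(\mathcal E(u,v)-\mathcal E_{\min}(u)\big)^\theta\qquad(u\in\mathcal K,\ v\in\mathcal V).\tag{3.1}$$
*If $\mathcal E$ and $\mathcal T$ only have small quantifier circuits, the same conclusions hold with $\mathsf A_{\rm ker}$.*

*Proof.* For $b\in\mathbb F_n^n$ put $v_b=\sum_jb_je_j$, and let $\mathcal N_n=\{b:v_b\in\mathcal V\}$. Membership in $\mathcal N_n$ is an integer inequality, so a small ordinary circuit decides it. Every $b\in\mathcal N_n$ is a name of $v_b$. Every $v\in\mathcal V$ has a name in $\mathcal N_n$, obtained by rounding its coefficients toward zero.

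Let $a$ be a name of $u$, and let $E_n(a,b)$ be the value returned by the circuit for $\mathcal E$. Binary search, first on the value and then on the bits of $b$, finds a minimizer $b^*$ of $E_n(a,\cdot)$ over $\mathcal N_n$. It uses $\mathrm{poly}(n)$ satisfiability queries, each of which is answered by counting. By the two properties of $\mathcal N_n$,
$$|E_n(a,b^*)-\mathcal E_{\min}(u)|\le Cn^{-\beta},\qquad \mathcal E(u,v_{b^*})\le\mathcal E_{\min}(u)+2Cn^{-\beta}.$$
By (3.1), the circuit for $\mathcal T$ applied to $b^*$ approximates $\mathcal G(u)$ with algebraically small error. Thus $\mathcal E_{\min}$ and $\mathcal G$ have small counting circuits, and Theorem 2.1 applies.

In the quantifier case, $b^*$ is found by exhaustive search in polynomial space. ∎

This yields an inverse function theorem for approximation spaces that requires no derivatives.

**Corollary 3.2.** *Let $\mathcal V$ be a Sobolev ball on $D$. Suppose that $\mathcal F:\mathcal V\to L^2(D)$ belongs to $\mathsf H$ and has a Hölder continuous inverse on $\mathcal K=\mathcal F(\mathcal V)$. Then*
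$$\mathcal F\in\mathsf A_{\rm enc}\ \Rightarrow\ \mathcal F^{-1}\in\mathsf A_{\rm FNO},\qquad\qquad\mathcal F\in\mathsf A_{\rm ker}\ \Rightarrow\ \mathcal F^{-1}\in\mathsf A_{\rm ker}.$$

*Proof.* By Theorem 2.1, $\mathcal F$ has small ordinary, respectively quantifier, circuits. So does $\mathcal E(u,v)=\|u-\mathcal F(v)\|^2$, because $\mathcal K$ is bounded in a Sobolev space of positive order. Apply Theorem 3.1 with $\mathcal T(v)=v$. ∎

### 3.2 Data-complexity bound for stable PDEs

**Setting.** Let $D'=D\times\mathbb T^{d'-d}$. The additional variables may include time, and data $u$ are extended as constants in them. Write $J^rv$ for the vector of all derivatives of $v$ of order at most $r$. We consider systems
$$F_i\big(x,J^ru(x),J^rv(x)\big)=0\quad\text{for }x\in S_i,\qquad i=1,\dots,I.\tag{3.2}$$
The $F_i$ are Hölder continuous on bounded sets. The $S_i\subset D'$ are arbitrary nonempty closed sets, such as a domain, its boundary and an initial slice. The residual is
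$$\mathcal R(u,v)=\max_i\ \sup_{x\in S_i}\big|F_i(x,J^ru(x),J^rv(x))\big| .$$
The output is described by a bounded linear map $\mathcal T:C^r(D')\to H^{t'}(D)$ with $t'>0$. An example is restriction to a final time.

**Theorem 3.3.** *Let $\mathcal K$ be compact and bounded in $H^s$ with $s>r+d/2$. Let $\mathcal V$ be a ball of $H^t(D')$ with $t>r+d'/2$. Assume:*

- *(a priori bound) for every $u\in\mathcal K$, the system (3.2) has a solution $v_u\in\mathcal V$;*
- *(stability) there are $C,\theta>0$ with $\|\mathcal Tv-\mathcal Tv_u\|\le C\,\mathcal R(u,v)^\theta$ for all $u\in\mathcal K$ and $v\in\mathcal V$.*

*Then $\mathcal G(u)=\mathcal Tv_u$ belongs to $\mathsf A^\gamma$ for some $\gamma>0$. The rate and the approximation constant depend only on the dimensions, exponents and bounds in the hypotheses.*

*Consequently, for fixed values of these quantities and fixed $\mathcal K$ and $\mu$, a single set of $N$ inputs and a single ERM procedure learn the solution operators of all such systems with $L^2_\mu$-error at most $CN^{-\lambda}$, where $\lambda>0$.*

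*Proof.* We show that $\mathcal R$ and $\mathcal T$ have small ordinary circuits. If $b$ is an $n$-name of $v\in\mathcal V$, the Cauchy–Schwarz inequality gives
$$\|v-v_b\|_{C^r}\le Cn^{\frac12-\frac{t-r}{d'}}+\mathrm{poly}(n)\,2^{-n}.$$
The analogous bound holds for $u$. By Sobolev embedding, $J^ru$ and $J^rv$ are uniformly bounded and uniformly Hölder continuous.

Replace each $S_i$ by a $1/n$-net of $O(n^{d'})$ of its points. Store the derivatives of the first $n$ basis functions at these points. Also store the values of $F_i$ on a mesh of width $1/n$ in the relevant bounded set. That set has fixed dimension, so the table has $\mathrm{poly}(n)$ entries. With all stored numbers rounded to $O(n)$ bits, arithmetic and table look-up compute $\mathcal R$ with algebraically small error.

For $\mathcal T$, store the matrix $(\langle\mathcal Te_i,e_j\rangle)_{i,j\le n}$. Truncating the output costs $O(n^{-t'/d})$.

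Now apply Theorem 3.1 with $\mathcal E=\mathcal R$ and $\mathcal E_{\min}=0$. All sizes and errors depend only on the stated quantities. The solution operators therefore form a bounded subset of one space $\mathsf A^\gamma$, and the last claim follows from [12, Theorem 3.3]. ∎

**Remark 3.4.** Stability is required only among functions that already obey the a priori bound. Estimates of this kind come from energy methods and maximum principles, and for ill-posed problems from Carleman inequalities.

For example, consider $v+F(x,\nabla v,\nabla^2v)=u$ on $D$, where $F$ is Hölder continuous and nonincreasing in the Hessian. Comparing the equations at an extremum of $v-v_u$ gives $\|v-v_u\|_\infty\le\mathcal R(u,v)$. Thus Theorem 3.3 applies to every such fully nonlinear, possibly degenerate, equation on any set of data with the stated smoothness bounds.

### 3.3 Limits of discretized architectures

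The proof of Theorem 3.3 uses the exact integrals in the definition of the FNO. The next result shows that this cannot be avoided, under a standard complexity assumption.

**Theorem 3.5.** *The following are equivalent.*

1. *$\mathrm{NP}\subset\mathrm{P/poly}$.*
2. *Every solution operator covered by Theorem 3.3 belongs to $\mathsf A_{\rm enc}$.*
3. *On a given smoothness ball in $L^2(\mathbb T^2)$, the cut norm $u\mapsto\sup_{S,S'\subset\mathbb T}\big|\int_{S\times S'}u\big|$ belongs to $\mathsf A_{\rm enc}$.*

*The cut norm belongs to $\mathsf A_{\rm FNO}$ unconditionally.*

The proof is in Appendix D.2. For $(2)\Rightarrow(1)$ it uses one fixed quadratic first-order system on $\mathbb T^2$.

## 4 Conclusion

Among Hölder operators between smoothness classes, algebraic approximability is equivalent to a bound on circuit size. The nonlocal part of the architecture decides which circuits are relevant. This answers the characterization question of [12] for the union of the spaces $\mathsf A^\gamma$. It also replaces case-by-case emulation of solvers by two standard PDE estimates, an a priori bound and stability.

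The results have limits. They do not determine the best exponent $\gamma$ for a given operator, and the necessity direction uses both the smoothness ball and the class $\mathsf H$. The separations are equivalent to open problems in complexity theory. Finally, the upper bounds concern parameters and samples, not computation. Theorems 2.3 and 3.5 show that an algebraic FNO rate does not by itself provide a surrogate that is cheap to evaluate, unless the polynomial hierarchy collapses.

## A Circuits and ReLU networks

**Circuits and algorithms.** Consider a family of Boolean maps with outputs of polynomial length. It has ordinary, counting or quantifier circuits of polynomial size exactly when an algorithm with advice of polynomial length computes it in, respectively:

- polynomial time;
- polynomial time with a $\#\mathrm P$ oracle, which returns the number of satisfying assignments of an ordinary circuit;
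- polynomial space.

This follows from the simulation of machines by circuits, the identity $\mathrm P^{\rm PP}=\mathrm P^{\#\mathrm P}$, and the PSPACE-completeness of quantified Boolean formulas [3, Chapters 4, 6, 17]. We use the two descriptions interchangeably.

**ReLU networks.** Maxima, minima and clipping to an interval are represented exactly by ReLU networks. We write $[t]=\sigma(t)-\sigma(t-1)$ for clipping to $[0,1]$.

**Lemma A.1.** *For $p\in\mathbb N$, there are ReLU networks of size $\mathrm{poly}(p)$ that do the following.*

*(a) Agree on Boolean inputs with a given ordinary circuit of size at most $p$, and map inputs in $[0,1]$ to outputs in $[0,1]$.*

*(b) Approximate, with uniform error $2^{-p}$, the product on $[-2^p,2^p]^2$ and the functions $e_1,\dots,e_p$ on $[0,1]^d$.*

*(c) For $q\le p$, map $\mathbb R$ to $[0,1]^q$ and return the first $q$ binary digits of each $t\in[0,1)$ with $\operatorname{dist}(t,2^{-q}\mathbb Z)\ge2^{-p}$.*

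*(d) Map $(\cos2\pi t,\sin2\pi t)$ to a function $\xi(t)$ with $\|\xi-t\|_{L^2(0,1)}\le2^{-p}$.*

*Proof.* (a) Use $1-y$ for NOT and $\sigma(y+y'-1)$ for AND.

(b) The product is obtained by rescaling [26, Proposition 3]. For $e_j$, use a Taylor polynomial of degree $O(p)$ in $k_j\cdot x$, evaluated with products of accuracy $2^{-\mathrm{poly}(p)}$.

(c) Define recursively
$$z_i=\Big[2^p\Big(t-\sum_{l<i}2^{-l}z_l-2^{-i}\Big)\Big].$$
If the earlier digits are correct, the argument has modulus at least $1$, and its sign determines the $i$-th digit.

(d) For almost every $t$, the $i$-th digit is $1$ exactly when $\sin(2^i\pi t)<0$. Put $\eta=2^{-2p-3}$. Repeated squaring of $e^{2\pi\mathrm it}$, using (b), gives $s_i$ with $|s_i-\sin(2^i\pi t)|\le\eta$ for $i\le p+1$. Then $[-s_i/\eta]$ is the correct digit outside the set $\{|\sin(2^i\pi t)|<2\eta\}$, which has measure at most $2\eta$. Hence $\xi=\sum_{i\le p+1}2^{-i}[-s_i/\eta]$ has error at most $2^{-p-1}+\sqrt{2\eta}=2^{-p}$. ∎

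## B From circuits to neural operators

We prove $(1)\Rightarrow(2)$ in Theorem 2.1. The implication $(2)\Rightarrow(3)$ is immediate.

Let $\Gamma_n$ satisfy (2.2), and put $M=\sup_{\mathcal K}\|\mathcal G\|$, which is finite by (2.2). For every large power of two $n$, we construct a model of size $\mathrm{poly}(n)$ with uniform error $O(n^{-\beta}+n^{-1/2})$. This gives an algebraic rate, and shows that $\mathcal G$ is continuous as a uniform limit.

In the FNO and kernel cases we first build an auxiliary network acting on $x\mapsto(u(x),x)$. It is composed of pointwise ReLU networks, spatial averages and, in the kernel case, integral operators with ReLU kernels. An average is both a Fourier multiplier and an integral operator with constant kernel. Channels are carried along by $t=\sigma(t)-\sigma(-t)$. All these operations are therefore compositions of layers (2.1).

**Step 1: Fourier coefficients.** We compute constants $\alpha_j$ with
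$$|\alpha_j-\langle u,e_j\rangle|\le2^{-n-2},\qquad j\le n.$$
An encoder does this exactly.

In the other cases, clip $u$ to $[-2^p,2^p]$, which changes it by at most $C2^{-p}\|u\|^2$ in $L^1$. Multiply by an approximation of $e_j$ using Lemma A.1(b), and average. The total error is $O(2^{-p})$ uniformly on $\mathcal K$, so $p=2n$ suffices.

**Step 2: Names.** Rounding is discontinuous, so we perform $T=n^2$ runs in parallel with shifted thresholds. For $i=1,\dots,T$ let
$$y_{ij}=2^n\alpha_j+\frac14+\frac{i}{2T},\qquad a^{(i)}_j=2^{-n}\lfloor y_{ij}\rfloor .$$
Then $|a_j^{(i)}-\alpha_j|\le\frac34\,2^{-n}$, so every $a^{(i)}$ is an $n$-name of $u$.

Call run $i$ *good* if $\operatorname{dist}(y_{ij},\mathbb Z)\ge1/(4T)$ for all $j$. For fixed $j$, the numbers $y_{ij}$ are $1/(2T)$-separated modulo $1$, so at most one of them violates this condition. Hence at most $n$ runs are bad.

Apply Lemma A.1(c) to $2^{-q}(y_{ij}+2^{2n})$, with $q=2n+1$ and $2^{-p}\le2^{-q}/(4T)$. In every good run this returns the exact bits of $a^{(i)}$.

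**Step 3: Gates.** Each run evaluates $\Gamma_n$ on its own channels. In good runs, every wire will carry a constant function equal to the correct bit. Ordinary gates are handled by Lemma A.1(a).

Consider a counting or quantifier gate with circuit $\Phi(y,z)$, where $z\in\{0,1\}^q$. Let $z(x)$ be the output of Lemma A.1(c) at $t=x_1$, with $p=2q+3$. It is exact outside a set of measure $2^{-q-2}$. Let
$$v(x)=\Phi(y,z(x))\in[0,1]$$
be computed pointwise by Lemma A.1(a).

*Counting gates.* The number $2^q\int_Dv$ is within $1/4$ of $\#\{z:\Phi(y,z)=1\}$. The value of the gate is therefore exactly
$$\Big[2\Big(2^q\!\int_Dv-2^{q-1}-\tfrac14\Big)\Big].$$

*Quantifier gates.* Put
$$c(z)=\sum_{i\le q}2^{-i}z_i+2^{-q-1},\qquad D_z=\{x:|x_1-c(z)|\le2^{-q-2}\}.$$
On the slab $D_z$ we have $z(x)=z$ and $v=\Phi(y,z)$. Let $h$ be the hat function of integral one supported on $[-2^{-q-2},2^{-q-2}]$. Let $z^{\oplus i}$ denote $z$ with $z_i$ replaced by $1-z_i$. The kernel
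$$g_i(x,x')=h\big(x_1'-c(z(x)^{\oplus i})\big)$$
is a ReLU network of size $\mathrm{poly}(q)$. Write $K_i$ for its integral operator. If $v$ is constant on each slab, then the value of $K_iv$ on $D_z$ is the value of $v$ on $D_{z^{\oplus i}}$.

For $i=q,\dots,1$, replace $v$ by $\max(v,K_iv)$ if $\mathsf Q_i=\exists$, and by $\min(v,K_iv)$ otherwise. Each replacement eliminates one quantifier and keeps $v$ constant on slabs. At the end, $v$ equals the value of the gate on every slab. The kernel $h(x'_1-c(0))$ turns this value into a constant function on $D$.

**Step 4: Output.** In each run, convert the output bits to $n$ numbers by an affine map, and clip each number to $[-M,M]$. Since $|\langle\mathcal G(u),e_j\rangle|\le M$, clipping does not increase the error of a good run. A bad run has error at most $M(1+\sqrt n)$. The mean $\bar b$ over all runs therefore satisfies
$$\Big\|\mathcal G(u)-\sum_{j\le n}\bar b_je_j\Big\|\le Cn^{-\beta}+\frac nT\,M(1+\sqrt n)\le Cn^{-\beta}+2Mn^{-1/2}.$$
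A decoder forms this sum exactly. In the other cases, Lemma A.1(b) forms it pointwise with error at most $1/n$.

**Step 5: Coordinates.** In a kernel network, the first bias supplies $x$. In an FNO, the first bias supplies $\cos2\pi x_i$ and $\sin2\pi x_i$, and Lemma A.1(d) recovers each $x_i$ with $L^2$-error $2^{-p}$.

The auxiliary network is Lipschitz from $L^2$ to $L^2$, with a constant $2^{\mathrm{poly}(n)}$ that does not depend on this $p$. A choice $p=\mathrm{poly}(n)$ therefore changes the output by at most $1/n$.

The resulting model has size $\mathrm{poly}(n)$. All constants have the dependence stated in the theorem. ∎

## C From neural operators to circuits

Let $\mathcal K$ be a smoothness ball and $\mathcal G\in\mathsf H$. We prove $(3)\Rightarrow(1)$ in Theorem 2.1. Models are only known to be accurate on $\mathcal K$, so we first turn a name into an element of $\mathcal K$.

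Let $\omega\asymp n^{1/d}$ be the largest integer such that $e_1,\dots,e_n$ include all frequencies $|k|_\infty<\omega$. Let $F_\omega$ be the Fejér operator, with multiplier $\prod_i(1-|k_i|/\omega)_+$. Define
$$u_a=\Big(1-\frac1n\Big)F_\omega\Big(\sum_{j\le n}a_je_j\Big).$$

**Lemma C.1.** *There is $\beta_0>0$ such that, for large $n$, every $n$-name $a$ of every $u\in\mathcal K$ satisfies $u_a\in\mathcal K$ and $\|u-u_a\|\le Cn^{-\beta_0}$.*

*Proof.* The function $F_\omega u$ is an average of translates of $u$, so it lies in $\mathcal K$. Moreover, $\|u-F_\omega u\|\le C\omega^{-\min(s,1)}$.

The difference $w=F_\omega(\sum_ja_je_j)-F_\omega u$ has $H^S$-norm at most $\mathrm{poly}(n)2^{-n}$. Hence $(n-1)w\in\mathcal K$ for large $n$. Both claims now follow from
$$u_a=\Big(1-\frac1n\Big)F_\omega u+\frac1n\,(n-1)w .\qquad ∎$$

**Lemma C.2.** *For $\Psi\in\Sigma_n^*$, a circuit of the corresponding kind and of size $\mathrm{poly}(n)$ computes $a\mapsto(\langle\Psi(u_a),e_j\rangle)_{j\le n}$ with Euclidean error at most $2^{-n}$.*

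*Proof.* The advice consists of the parameters of $\Psi$, rounded to accuracy $2^{-p}$ for some $p=\mathrm{poly}(n)$. On inputs bounded by $2^{\mathrm{poly}(n)}$, a ReLU network of size $n$ is $2^{\mathrm{poly}(n)}$-Lipschitz in its inputs and parameters. Fixed-point arithmetic therefore evaluates it to the required accuracy in polynomial time. Adding the numbers $\lambda_i(e_j)$ and $\langle\tau_i,e_j\rangle$ to the advice settles the encoder–decoder case.

In the other cases, every $K_l$ is an integral operator. Its kernel, the bias $b_l$ and the function $u_a$ are bounded and Lipschitz, with constants $2^{\mathrm{poly}(n)}$. By induction over the at most $n$ layers, the same holds for the hidden states $v_l$.

Replace all integrals by Riemann sums on the grid of mesh $2^{-p}$, and round all arithmetic to accuracy $2^{-p}$. The maximal error $\delta_l$ of the $l$-th state on this grid satisfies
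$$\delta_l\le2^{\mathrm{poly}(n)}(\delta_{l-1}+2^{-p}),$$
where the polynomial does not depend on $p$. Thus some $p=\mathrm{poly}(n)$ gives the required accuracy. It remains to evaluate this scheme, whose grid has $2^{pd}$ points.

*Kernel networks.* Compute the value of a state at a grid point recursively, running through all grid points of the preceding layer. Each level of the recursion stores only a grid index and a vector of partial sums. The whole computation uses polynomial space.

*FNOs.* Proceed layer by layer, storing the Fourier coefficients with $|k|_\infty<\kappa$ of each state. Given $a$ and the stored coefficients of $v_0,\dots,v_{l-1}$, formula (2.1) yields the value of $v_l$ at any grid point in polynomial time.

After a shift and a rescaling, the real and imaginary parts of each new coefficient therefore have the form $\sum_xf(x)$. Here $f$ is computed by a small ordinary circuit and takes integer values in $[0,2^{\mathrm{poly}(n)})$. Since
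$$\sum_xf(x)=\#\{(x,i):0\le i<f(x)\},$$
each part costs one $\#\mathrm P$ query. There are $\mathrm{poly}(n)$ coefficients in total, including those of the output. ∎

**Proof of $(3)\Rightarrow(1)$.** Let $U_n\subset\mathcal K$ be the set of all $u_a$, where $a$ is an $n$-name of an element of $\mathcal K$. Then $|U_n|\le2^{3n^2}$. Define
$$\epsilon_n=\sup_\nu\ \inf_{\Psi\in\Sigma_n^*}\|\mathcal G-\Psi\|_{L^2_\nu},$$
where $\nu$ ranges over the probability measures on $U_n$. Choose $\nu_n$ attaining at least half of this supremum.

Apply (3) to the single probability measure $\mu=c\sum_{l\ge l_0}l^{-2}\nu_{2^l}$. This gives $\epsilon_n\le C(\log n)\,n^{-\gamma}$ for $n=2^l$. Let $\epsilon$ be the power of two in $[n^{-\gamma/2},2n^{-\gamma/2})$, so that $\epsilon_n<\epsilon$ for large $n$.

Call $\Psi$ *accurate at* $w\in U_n$ if $\|\mathcal G(w)-\Psi(w)\|\le2\epsilon$. By Chebyshev's inequality, for each $\nu$ some $\Psi\in\Sigma_n^*$ is accurate on a set of $\nu$-measure at least $3/4$. There are only finitely many such sets. Von Neumann's minimax theorem therefore gives a random $\Psi$ that is accurate at each fixed $w\in U_n$ with probability at least $3/4$.

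Draw $J=24n^2$ independent copies. By Hoeffding's inequality, the probability that at most half are accurate at a given $w$ is at most $e^{-J/8}=e^{-3n^2}$. A union bound gives $\Psi_1,\dots,\Psi_J$ of which a strict majority is accurate at every point of $U_n$.

Given a name $a$ of $u$, use Lemma C.2 to compute the coefficient vectors of $\Psi_1(u_a),\dots,\Psi_J(u_a)$. More than half lie within $3\epsilon$ of $y=(\langle\mathcal G(u_a),e_j\rangle)_{j\le n}$. Select a computed vector that lies within $6\epsilon$ of more than half of them. Such a vector exists, and it lies within $9\epsilon$ of $y$. Round it to $b\in\mathbb F_n^n$.

Let $\theta$ be the Hölder exponent of $\mathcal G$, and let its range be bounded in $H^t$. By Lemma C.1,
$$\Big\|\mathcal G(u)-\sum_{j\le n}b_je_j\Big\|\le Cn^{-\theta\beta_0}+Cn^{-t/d}+9\epsilon+\sqrt n\,2^{-n}.$$
This is (2.2). ∎

## D Separations

### D.1 Proof of Theorem 2.3

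The inclusions follow from Theorem 2.1 and $\mathrm P\subset\mathrm P^{\#\mathrm P}\subset\mathrm{PSPACE}$. Evaluating a counting gate is a problem in PP, and evaluating a quantifier gate is a problem in PSPACE. Under either complexity hypothesis, each gate can thus be replaced by a polynomial-size circuit of the weaker kind. This gives the corresponding equality.

The converse statements follow by applying the next lemma to a language that violates the hypothesis.

**Lemma D.1.** *For every language $Y\subset\{0,1\}^*$ and every $r\ge1$, there is a functional $\mathcal G_Y$ in the unit ball of $C^r(L^2(D))$ with the following property. It has small circuits of a given kind on $\mathcal K$ if and only if $Y$ has polynomial-size circuits of that kind.*

*Proof.* Choose an integer $A$ so large that, with $\rho_l=(Al)^{-A}$,
$$u_y=\rho_l\sum_{i=1}^l(2y_i-1)\,e_{l^2+i}\in\mathcal K\qquad\text{for all }l\ge1,\ y\in\{0,1\}^l .$$
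This is possible because $\mathcal K$ contains a Sobolev ball. Let $\chi(t)=(1-4t^2)_+^{r+1}$, and define
$$f_l(u)=\sum_{y\in Y\cap\{0,1\}^l}\ \prod_{i=1}^l\chi\big(\rho_l^{-1}\langle u,e_{l^2+i}\rangle-(2y_i-1)\big).$$
The summands have disjoint supports, so $\|f_l\|_{C^r}\le C_r(l/\rho_l)^r$. Put
$$\mathcal G_Y=\sum_l\delta_lf_l,\qquad\delta_l=c\,l^{-2}(\rho_l/l)^r,$$
with $c>0$ rational and small. Then $\|\mathcal G_Y\|_{C^r}\le1$.

Suppose that $Y$ has polynomial-size circuits. Since $\mathcal G_Y$ is Lipschitz, it suffices to evaluate it at $\sum_{j\le n}a_je_j$. Only the levels $l\le\sqrt n$ contribute. At each level, only the string $y$ given by the signs of the coefficients can contribute. Rational arithmetic and at most $\sqrt n$ membership tests for $Y$ therefore suffice.

Conversely, the index blocks are disjoint and $\chi(\pm1)=0$, so $\mathcal G_Y(u_y)=\delta_l\mathbf 1_Y(y)$. Take $n=\mathrm{poly}(l)$ with $Cn^{-\beta}<\delta_l/2$. Applying $\Gamma_n$ to a name of $u_y$ then decides whether $y\in Y$. ∎

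### D.2 Proof of Theorem 3.5

**Upper bounds.** The cut norm is $1$-Lipschitz on $L^2$. From an $n$-name of $u$, compute the averages of $\sum_ja_je_j$ on an $n\times n$ grid. By the Poincaré inequality, the resulting step function is within $Cn^{-\beta}$ of $u$, for some $\beta>0$. Its cut norm is attained on unions of grid intervals, so binary search with satisfiability queries finds it. By Theorem 2.1, the cut norm belongs to $\mathsf A_{\rm FNO}$.

This argument and the proof of Theorem 3.3 use counting only to decide satisfiability. If $\mathrm{NP}\subset\mathrm{P/poly}$, both yield ordinary circuits. Hence (1) implies (2) and (3).

**Preparation for the converses.** Fix a unimodal $\phi\in C_c^\infty(0,1)$ with $\phi\ge0$ and $\max\phi=1$. For $l\in\mathbb N$ and $j\le l$, put $\phi_j(t)=\phi(lt-j+1)$.

Below, instances of size $l$ are encoded by smooth inputs that depend affinely on the entries of the instance. As in Lemma C.2, ordinary circuits can then evaluate an encoder–decoder network on these inputs and pair its output with fixed test functions. Membership in $\mathsf A_{\rm enc}$ thus gives circuits of size $\mathrm{poly}(l)$ for any prescribed inverse-polynomial accuracy.

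**$(3)\Rightarrow(1)$.** For a sufficiently large integer $A$ and every $M\in\{0,\pm1\}^{l\times l}$, the function
$$u_M=(Al)^{-A}\sum_{i,j}M_{ij}\,\phi_i(x_1)\phi_j(x_2)$$
belongs to $\mathcal K$. Its cut norm equals
$$(Al)^{-A}\,l^{-2}\,\|\phi\|_{L^1}^2\ \max_{I,I'}\Big|\sum_{i\in I,\,j\in I'}M_{ij}\Big| .$$
Computing the last maximum is NP-hard [2]. It is an integer, so inverse-polynomial accuracy determines it.

**$(2)\Rightarrow(1)$.** On $\mathbb T^2$, consider the system
$$v(v-\rho)=0,\qquad\partial_1w=fv-g,\tag{D.1}$$
with data $u=(\rho,f,g)$, unknowns $(v,w)$ and output $v$.

Let $M\in\mathbb Z^{l\times l}$ and $b\in\mathbb Z^l$ have entries of modulus at most $2$. Suppose that $Mz=b$ has exactly one solution $z\in\{0,1\}^l$. With $\eta=l^{-4}$, put
$$\rho=\eta\sum_j\phi_j(x_1),\qquad f=\eta\sum_{i,j}M_{ij}\phi_j(x_1)\phi_i(x_2),\qquad g=\eta^2\phi_1(x_1)^2\sum_ib_i\phi_i(x_2).$$
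Let $\mathcal K$ consist of all these data, for all $l$, together with $0$. The data of level $l$ are finite in number and have $C^3$-norm $O(1/l)$. Hence $\mathcal K$ is compact and bounded in $H^3$.

*A priori bound.* Let $v_u=\eta\sum_jz_j\phi_j(x_1)$. Since $Mz=b$, the function $fv_u-g$ has mean zero in $x_1$, so $w_u=\int_0^{x_1}(fv_u-g)$ is periodic. The pairs $(v_u,w_u)$ solve (D.1) and lie in a fixed ball $\mathcal V$ of $H^3$. For $u=0$ we take the zero solution.

*Stability.* Let $(v,w)\in\mathcal V$ have residual $\delta$, which is bounded uniformly. By the first equation, $v(x)$ is within $\sqrt\delta$ of $0$ or of $\rho(x)$ at every point. This settles the case $u=0$, and otherwise gives $\|v-v_u\|_\infty\le\eta+\sqrt\delta$.

Fix a small $c>0$. If $\delta\ge c\,\eta^2l^{-2}=c\,l^{-10}$, this bound is $O(\delta^{2/5})$.

Now let $\delta<c\,\eta^2l^{-2}$. On each connected strip $\{\eta\phi_j(x_1)>2\sqrt\delta\}$, continuity forces $v$ to stay close to the same one of the two values $0$ and $\rho$. Hence there is $z'\in\{0,1\}^l$ with
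$$\Big\|v-\eta\sum_jz_j'\phi_j(x_1)\Big\|_\infty\le3\sqrt\delta .$$
Integrate the second equation in $x_1$ along a line on which $\phi_i(x_2)=1$. This gives
$$\eta^2l^{-1}\|\phi\|_{L^2}^2\,|(Mz'-b)_i|\le\delta+6\eta\sqrt\delta\le(c+6\sqrt c)\,\eta^2l^{-1}.$$
For small $c$, the integers $(Mz'-b)_i$ all vanish. Uniqueness gives $z'=z$, and so $\|v-v_u\|_\infty\le3\sqrt\delta$. Thus (D.1) satisfies the hypotheses of Theorem 3.3 with $\theta=2/5$.

*Hardness.* We have $\langle v_u,\phi_j(x_1)\rangle=l^{-5}\|\phi\|_{L^2}^2\,z_j$. Statement (2) therefore gives ordinary circuits of polynomial size that find $z$ whenever it is unique.

A NAND gate with inputs $z_1,z_2$ and output $z_3$ is expressed by
$$z_1+z_2+2z_3-z_4=2,$$
with a uniquely determined auxiliary bit $z_4$. After padding with trivial equations, circuit satisfiability thus reduces to systems $Mz=b$ of the above form, preserving the number of solutions.

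The Valiant–Vazirani reduction [24] preserves unsatisfiability, and makes a satisfiable instance uniquely satisfiable with inverse-polynomial probability. Apply it, run our circuit, and check the candidate solution. Polynomially many repetitions make the failure probability smaller than the reciprocal of the number of instances of the given length. One choice of the random bits then works for all these instances. Hence $\mathrm{NP}\subset\mathrm{P/poly}$. ∎
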